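# The Cost of Chaining in Polar Coding for Empirical Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polar codes coordinate signals and actions over a noisy channel by chaining blocks of equal length. We determine how far this construction can be shortened. For every binary symmetric-output channel of capacity in $(0,1)$, other than the binary symmetric channel, we give a target for which the length needed for accuracy $\epsilon$ has exponent exactly $\mu+1$ with equal blocks and exactly $\mu+\frac12$ with unequal blocks. Here $\mu$ is the polar scaling exponent of the channel, and exponents are upper limits. The converses allow any encoder. They assume that the decoder recovers the auxiliary sequence by successive cancellation in a fixed order, with lists of size up to $2^{\epsilon^{-o(1)}}$. The matching scheme varies the block lengths and perturbs the target along the chain. Its encoder is inefficient, but a quasi-linear version reaches every regular boundary target with a binary auxiliary variable at length $O(\epsilon^{-5.22})$. Without lists, no fixed kernel brings the exponent of our example below $5/2$.

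## I. Introduction

Empirical coordination asks that the joint type of the actions in a network approach a target distribution [2]. For two nodes joined by a noisy channel, Cuff and Schieler [3] gave an inner bound with an auxiliary variable $U$ satisfying $I(U;S)\le I(U;Y)$. Cervia, Luzzi, Bloch and Le Treust [1] gave a polar scheme for this bound. The indices that polarize given the source differ from those that polarize given the channel output, so their scheme chains $k$ blocks of length $n$ and adds a termination block. The termination moves the type by up to order $1/k$. This suggests a total length $\epsilon^{-\mu}\cdot\epsilon^{-1}$ for accuracy $\epsilon$, where $\epsilon^{-\mu}$ is the length needed to polarize.

Chaining comes from universal polar coding [4], [5] and broadcast coding [6], and has a precursor in [7]. Its cost in length is discussed in [8]. The negative results in [9], [10] show that the polarized sets of a single block can be misaligned. They do not bound the length of a chain. We know of no published converse for chaining in coordination.

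We show that the factor $\epsilon^{-1}$ is necessary for blocks of equal length, that it can be reduced to $\epsilon^{-1/2}$ with unequal blocks, and that no further reduction is possible. These statements concern the target and the class of successive decoders defined in Section II.

The improvement has a simple explanation. A block of length $n$ needs a backlog of order $n$ bits in the chain. Clearing that backlog by termination wastes a fraction $n/N$ of the total length $N$. We instead build it by perturbing the target in one direction, and clear it by perturbing in the opposite direction. The perturbations cancel in the joint type, and the remaining cost is of order $(n/N)^2$. A transportation inequality shows that this cost is unavoidable.

Unequal polar blocks and decoding schedules have been used to obtain codes of arbitrary length; see [11]. Our use of a stack resembles bits-back coding [12]. The converse tracks the entropy of decoded prefixes, as in [13], and Lemma 4 is related to the results on finite lists in [14].

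Section II gives the model and the results. Section III describes the scheme, and Section IV proves the converses.

## II. Problem statement

### A. Notation

Logarithms are binary, $h$ is the binary entropy, and $p*q=p(1-q)+q(1-p)$. We write $\mathbb V$ for half the $\ell_1$ distance, $\mathbb D$ for divergence, and $X[A]$ for the components of $X^{1:n}$ indexed by $A$. For $n=2^m$, let $G_n=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes m}$. SC stands for successive cancellation and BMS for binary-input memoryless symmetric-output. All alphabets are finite.

Given i.i.d. copies of a pair $(U,Y)$ with $U$ binary, put $V^{1:n}=U^{1:n}G_n$ and $H_j=H(V^j|V^{1:j-1}Y^{1:n})$. Define
$$\theta_n=\frac1n\sum_{j=1}^n\min(H_j,1-H_j),\qquad \pi_n(\delta)=\frac1n\big|\{j:\delta\le H_j\le1-\delta\}\big|.$$
The entropies form a martingale under polarization, so $\theta_n$ is nonincreasing. Also $\delta\pi_n(\delta)\le\theta_n\le\pi_n(\delta)+\delta$. The following variant of a standard argument [16] is proved in the Appendix.

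**Lemma 1.** For each $\alpha\in(0,1)$ there are $\delta,C>0$, depending only on $\alpha$, such that
$$\pi_n(n^{-6})\le Cn^\alpha\big(\pi_n(\delta)+1/n\big).$$
If $0<H(U|Y)<1$, then for $\delta$ small enough, depending on the pair, $\pi_n(\delta)\ge1/n$ for all $n$.

The *scaling exponent* of a BMS channel with uniform input is
$$\mu=\limsup_{n\to\infty}\frac{\log n}{\log(1/\theta_n)}.$$
To compare with the usual definition, consider information sets whose Bhattacharyya parameters sum to at most $1/2$. Such a set with gap $g$ to capacity gives $\theta_n\le g+2/n$. Conversely, the indices with $H_j<n^{-6}$ form such a set with gap at most $\pi_n(n^{-6})+n^{-6}$.

The smallest gap is $\Omega(n^{-1/3.579})$ [15]. It is $O(n^{-1/4.714})$ with a universal constant, and $O(n^{-1/3.639})$ for erasure channels [16]. Hence $3.579\le\mu\le4.714$ when the capacity is in $(0,1)$. Every pair $(U,Y)$ has the same $H_j$ as the BMS channel $u\mapsto(u\oplus U,Y)$, so
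$$\theta_n=O(n^{-1/4.714})\quad\text{uniformly over all pairs.}\tag{1}$$

### B. System model and main results

The encoder maps an i.i.d. source $S^{1:N}$ to the channel input $X^{1:N}$. The decoder maps the output $Y^{1:N}$ to $\widehat S^{1:N}$. Let $T$ be the joint type of these four sequences. We consider targets obtained from
$$P=P_SP_{UX|S}P_{Y|X}P_{\widehat S|UY},\qquad U\in\{0,1\}.$$
As in [1], the decoder forms an estimate of the auxiliary sequence chosen by the encoder. A scheme has *accuracy* $\epsilon<1/2$ if, with probability at least $1-\epsilon$, this estimate is correct and $\mathbb V(T,P_{SXY\widehat S})\le\epsilon$.

We call $P$ a *boundary target* if $I(U;S)=I(U;Y)>0$. It is *regular* if there is a segment of distributions $P^t=P+t\Delta$, $|t|\le t_0$, along which only $P_{UX|S}$ changes and
$$g(t):=H_t(U|S)-H_t(U|Y)$$
has a nonzero derivative at $0$. We normalize $\Delta$ so that $g(t)=t+O(t^2)$.

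**Remark 1.** A boundary target is regular whenever $P_{SUX}$ has the same support as $P_SP_{UX}$. Choose $s,s'$ with $P(0|s)\ne P(0|s')$, and $(0,x_0),(1,x_1)$ in the support of $P_{UX}$. Move equal masses from $(s,0,x_0)$ to $(s,1,x_1)$ and from $(s',1,x_1)$ to $(s',0,x_0)$. This preserves $P_S$ and $P_{UX}$, and changes $H(U|S)$ at rate $\log\frac{P(0|s)P(1|s')}{P(1|s)P(0|s')}\neq0$.

**Theorem 1.** For every regular boundary target with binary $U$, an explicit polar scheme with SC encoding and decoding achieves accuracy $\epsilon$ at length $N=O(\epsilon^{-5.22})$. It takes $O(N\log N)$ arithmetic operations and uses only local randomness.

With equal blocks the same analysis gives $O(\epsilon^{-5.72})$. Both numbers come from the upper bound (1). We next give an example in which the exponents can be determined exactly.

Write a BMS channel in the equivalent form $Y=(\sigma,X\oplus B)$. Here $\sigma\in[0,\frac12]$ is a random state, $\mathbb P\{B=1|\sigma\}=\sigma$, and $(\sigma,B)$ is independent of the input. Assume that the capacity is in $(0,1)$, and define $d\in(0,\frac12)$ by $h(d)=\mathbb E h(\sigma)$. Put $\Lambda=\log\frac{1-d}{d}$. The target $P^\star$ is
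$$S\sim\mathrm{Bern}(\tfrac12),\qquad X\oplus S\sim\mathrm{Bern}(d)\text{ independent of }S,\qquad \widehat S=U=X.$$
This is a regular boundary target, with $P^t$ obtained by replacing $d$ with $d_t=d+t/\Lambda$.

**Definition 1.** A *polar scheme with list size $L$* for $P^\star$ consists of the following.

- Block lengths $n_1,\dots,n_k$, all powers of two, with sum $N$.
- A fixed ordering of the $N$ transformed bits that respects the order within each block. Let $G$ apply $G_{n_i}$ to block $i$ and list the results in this order.
- An arbitrary encoder. Put $V^{1:N}=X^{1:N}G$, $\beta^{1:N}=B^{1:N}G$ and $R^{1:N}=V^{1:N}\oplus\beta^{1:N}$.
- A decoder that, for each $\tau$, forms a list of at most $L$ words of length $\tau$ from $(\sigma^{1:N},R^{1:\tau})$. It then chooses an estimate $\widehat V^{1:N}$ whose prefixes all belong to these lists, and outputs $\widehat S^{1:N}=\widehat U^{1:N}=\widehat V^{1:N}G^{-1}$.

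Any amount of common and local randomness is allowed.

Under the uniform prior of $P^\star$, the posterior of a prefix $v$ is $P_{\beta^{1:\tau}|\sigma^{1:N}}(v\oplus R^{1:\tau})$. Definition 1 therefore covers SC and SC list decoding, with any frozen sets, any precoding across blocks and any fixed interleaving. The decoder of [1] for uniform $U$ is the case of equal blocks, reverse block order and $L=1$. Schedules that depend on the channel output, belief propagation and unrestricted maximum-likelihood decoding are not covered.

**Theorem 2.** Let the channel be BMS with capacity in $(0,1)$ and $\sigma$ nonconstant. Allow a list size with $\log L\le\epsilon^{-o(1)}$. Let $N(\epsilon)$ be the least length of a polar scheme for $P^\star$ with accuracy $\epsilon$, and $N_{\rm eq}(\epsilon)$ the least length with equal blocks. Then
$$\limsup_{\epsilon\to0}\frac{\log N(\epsilon)}{\log(1/\epsilon)}=\mu+\frac12,\qquad \limsup_{\epsilon\to0}\frac{\log N_{\rm eq}(\epsilon)}{\log(1/\epsilon)}=\mu+1 .$$
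Both values are attained with an SC decoder and an encoder of unrestricted complexity.

For erasure channels, the two exponents lie in $[4.079,4.139]$ and $[4.579,4.639]$. The excluded case of constant $\sigma$ is the binary symmetric channel, where the source and channel polarizations coincide.

Large kernels bring the exponent for communication arbitrarily close to $2$ [17]. The next result shows that they cannot do so for coordination. Let $\Gamma$ be an invertible binary $l\times l$ matrix. Call it *polarizing* if, for some $j$, the span of its first $j$ columns is not spanned by unit vectors. We now let each block use any transform
$$(\Gamma\otimes I_{n_i/l})\,\mathrm{diag}(M_1,\dots,M_l),\tag{2}$$
where $l$ divides $n_i$ and the $M_j$ are arbitrary invertible matrices. This includes $\Gamma^{\otimes m}$, as well as mixed kernels whose first stage is $\Gamma$.

**Theorem 3.** Fix a channel as in Theorem 2 and a polarizing $\Gamma$. Every scheme for $P^\star$ with transforms (2), $L=1$ and accuracy $\epsilon$ has
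$$N=\Omega\big(\epsilon^{-5/2}/\log^2(1/\epsilon)\big).$$
Length $\epsilon^{-5/2-o(1)}$ is achievable in this class, with unrestricted complexity.

**Remark 2.** Unstructured codes reach $P^\star$ at length $O(\epsilon^{-2}\log(1/\epsilon))$ by standard random binning. Replace $d$ with $d+\epsilon/2$ and share a bin index of rate $h(d)+\Lambda\epsilon/4$. The extraction and decoding errors are then $e^{-\Omega(N\epsilon^2)}$.

## III. Polar coding with graded block lengths

### A. Coding within one block

Fix $\rho\in(0,\frac12)$. For each large length $\nu$ and each small $|t|$, we need a linear map $M:\{0,1\}^\nu\to\{0,1\}^a$ with $a\le\nu$, and disjoint index sets $\mathcal B,\mathcal E$. They must have the following properties under the i.i.d. law $P^t$, uniformly in $t$.

1. The sizes are $a=\nu H_t(U|S)+O(\nu^{1-\rho})$, $|\mathcal B|=\nu H_t(U|Y)+O(\nu^{1-\rho})$ and $|\mathcal E|=O(\nu^{1-\rho})$.
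2. From $S^{1:\nu}$ and an independent uniform word $\omega\in\{0,1\}^a$, the encoder can draw $\widetilde U^{1:\nu}$ so that $(S^{1:\nu},\widetilde U^{1:\nu},\omega)$ is within variational distance $O(\nu^{-2})$ of $(S^{1:\nu},U^{1:\nu},M(U^{1:\nu}))$.
3. The word $V[\mathcal B]$ is within $O(\nu^{-2})$ of uniform. SC decoding recovers $V^{1:\nu}$ from $Y^{1:\nu}$ and $V[\mathcal B\cup\mathcal E]$ with error probability $O(\nu^{-2})$.

*For Theorem 1*, take $\rho=1/4.72$. As in [1], let $\mathcal V_{V|S}$ and $\mathcal V_{V|Y}$ be the sets of indices whose entropy, given the earlier bits and $S^{1:\nu}$ or $Y^{1:\nu}$ respectively, exceeds $1-\nu^{-6}$. Let $\mathcal H_{V|Y}$ be the set on which the latter entropy exceeds $\nu^{-6}$. Choose
$$M(U^{1:\nu})=V[\mathcal V_{V|S}],\qquad \mathcal B=\mathcal V_{V|Y},\qquad \mathcal E=\mathcal H_{V|Y}\setminus\mathcal V_{V|Y}.$$
Property 1 follows from (1), Lemma 1 and the chain rule.

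The encoder writes $\omega$ on $\mathcal V_{V|S}$ and samples the other bits successively from their conditional laws. The divergence of the i.i.d. law from the resulting law is the sum of the entropy deficits on $\mathcal V_{V|S}$, which is at most $\nu^{-5}$. Pinsker's inequality gives Property 2, and likewise the near uniformity of $V[\mathcal B]$. Given the correct past, each decision outside $\mathcal H_{V|Y}$ errs with probability at most $\nu^{-6}$. This gives Property 3.

*For Theorem 2*, take any $\rho<1/\mu$. The pair $(U,Y)$ does not depend on $t$, so Lemma 1 shows that the same definitions of $\mathcal B$ and $\mathcal E$ work.

Put $a=\lfloor\nu h(d_t)-\nu^{1-\rho}\rfloor$ and $Z=U\oplus S$. By Hoeffding's inequality, $-\log P(Z^{1:\nu})\ge a+\nu^{1-\rho}/2$ except with probability $e^{-\Omega(\nu^{1-2\rho})}$. The leftover hash lemma [18] says that a random linear map to $a$ bits takes a source of min-entropy $a+u$ to within average distance $2^{-u/2}$ of uniform. Thus some linear $M$ makes $M(Z^{1:\nu})$ uniform to within $O(\nu^{-2})$. Since $Z^{1:\nu}$ is independent of $S^{1:\nu}$, sampling $U^{1:\nu}$ given $S^{1:\nu}$ and $M(U^{1:\nu})=\omega$ gives Property 2. If the condition is impossible, the encoder chooses arbitrarily.

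### B. Encoding

Let $n$ be a large power of two, and let $n_0$ be the least power of two with $n_0\ge n^{1-\rho/2}$. Put $k_\nu=\lceil\nu^{\rho/2}\rceil$. The chain has two phases.

- *Ascent:* for $\nu=n_0,2n_0,\dots,n$, use $k_\nu$ blocks of length $\nu$ with $t=-1/k_\nu$.
- *Descent:* for $\nu=n,n/2,\dots,n_0$, use $k_\nu$ blocks of length $\nu$ with $t=1/k_\nu$.

The encoder keeps a stack of bits. In each block it pops $a$ bits to form $\omega$ and draws $\widetilde U^{1:\nu}$. With $\widetilde V^{1:\nu}=\widetilde U^{1:\nu}G_\nu$, it pushes $\widetilde V[\mathcal B]$ and sets $\widetilde V[\mathcal E]$ aside. It generates the channel input through $P^t_{X|US}$.

Each block changes the stack height by
$$|\mathcal B|-a=-\nu g(t)+O(\nu^{1-\rho})=-\nu t+O(\nu^{1-\rho}),$$
because $t^2\le\nu^{-\rho}$. Over the whole chain, the error terms have total absolute value $O(\sum_\nu k_\nu\nu^{1-\rho})\le Cn_0$ for a constant $C$.

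Initialize the stack with $(C+1)n_0$ local uniform bits. Apart from the reserve $Cn_0$ and the error terms, the height rises from $\nu$ to $2\nu$ during ascending stage $\nu$. It falls from $2\nu$ to $\nu$ during descending stage $\nu$. Hence at least $\nu\ge a$ bits are available before every block, and $O(n_0)$ bits remain at the end.

The remaining bits, and the $O(n_0)$ bits set aside, are sent in $O(1)$ termination blocks of length $n_0$. These use a polar channel code at half the capacity, with error probability $O(n_0^{-2})$. For a channel that is not BMS, choose inputs $x_0,x_1$ with different output laws, and use the BMS channel with inputs $(x_0,x_1)$ and $(x_1,x_0)$.

### C. Decoding

The decoder first recovers the final stack and the bits set aside. It then treats the blocks in reverse order. In each block it pops $\widetilde V[\mathcal B]$, finds $\widehat U^{1:\nu}$ by SC decoding, and pushes $M(\widehat U^{1:\nu})$. This restores the stack that the encoder held before that block.

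Actions are drawn through $P_{\widehat S|UY}$. In the termination blocks they may be arbitrary; for $P^\star$ we use the decoded codewords.

### D. Length and accuracy

Let $k=O(n^{\rho/2})$ be the number of blocks. Suppose that the stack is uniform before some block. The popped word is then independent of the rest of the stack and of the new source block. The pushed word is independent of the rest of the stack, and is within $O(n_0^{-2})$ of uniform. By induction, every stack is within $O(kn_0^{-2})$ of uniform, and every block is within $O(kn_0^{-2})$ of its i.i.d. law.

Under that law, the type of a block is within $\nu^{-\rho}$ of $P^t$ except with probability $O(e^{-\Omega(\nu^{1-2\rho})})$. By a union bound, all decodings succeed and all these type estimates hold except with probability $O(k^2n_0^{-2})=O(1/n)$.

The parameters $t$ come in opposite pairs on blocks of the same length. The length-weighted average of the $P^t$ is therefore exactly $P$. Since $N=\Theta(n^{1+\rho/2})$, on the successful event
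$$\mathbb V(T,P_{SXY\widehat S})=O\Big(\frac{n_0+\sum_\nu k_\nu\nu^{1-\rho}}N\Big)=O(n^{-\rho}).$$
Thus $N=O(\epsilon^{-1/\rho-1/2})$. This proves Theorem 1 and the first upper bound in Theorem 2.

For equal blocks, take $n_0=n$ and use $\lceil n^\rho\rceil$ blocks with $t=0$. The error terms in the stack height again total $O(n_0)$, and the same argument gives $N=O(\epsilon^{-1/\rho-1})$.

## IV. Proof of Theorems 2 and 3

### A. Preliminary results

By averaging, we may fix all common and local randomness. From now on, letters without superscripts denote whole sequences when a scheme is being discussed. The following lemmas are proved in the Appendix.

For a binary linear map $A$ and a state distribution $\sigma$, let $F_A(\sigma)$ be the entropy of $A$ applied to i.i.d. channel noise, given the states. Let $e_p$ be the state that equals $0$ with probability $p$ and $\frac12$ otherwise. Then $F_A(e_p)$ is the expected rank of $A$ on the coordinates with state $\frac12$, so it is nonincreasing in $p$. Write $H_{1/2}(Q)=2\log\sum_y\sqrt{Q(y)}$.

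**Lemma 2.** For every binary linear map $A$:

- (a) $F_A(\sigma)\ge F_A(d)$ if $\mathbb Eh(\sigma)=h(d)$.
- (b) $F_A(\sigma)\ge F_A(e_p)$ for $p=\mathbb E(1-2\sigma)^2$.
- (c) If $Z$ is i.i.d. $\mathrm{Bern}(s)$, then $H_{1/2}(P_{A(Z)})\le F_A(e_p)$ for $p=(1-2s)^2/3$.

**Lemma 3.** In a scheme of accuracy $\epsilon$, put $Z=S\oplus\widehat S$ and $K=ZG$. Let $Q=\mathrm{Bern}(d)^{\otimes N}$. Then, for all $\tau$,
$$H(K^{1:\tau})\ge H(\beta^{1:\tau}|\sigma)-\log L,\qquad \mathbb D(P_Z\|Q)\le2\Lambda\epsilon N.$$
This holds for any invertible $G$.

**Lemma 4.** For each $\alpha\in(0,1)$ there is a constant $C$, depending also on the channel, such that every polar scheme of accuracy $\epsilon$ with longest block $n_{\max}$ satisfies
$$\theta_{n_{\max}}\le C\,n_{\max}^\alpha(1+\log L)^8\,\epsilon.$$

### B. Converse proof

Let $n_{\min}$ be the shortest block length. We will prove, with constants depending only on the channel, that
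$$n_{\max}=O(\sqrt\epsilon\,N+\log L+1),\tag{3}$$
$$n_{\min}=O(\epsilon N+\log L+1).\tag{4}$$
The graded scheme of Section III meets both bounds up to constants.

**The longest block.** Assume $n_{\max}\ge2$. Let $\tau$ be the step at which a longest block reaches its midpoint. Let $A_i$ map block $i$ to those of its transformed bits that are scheduled by step $\tau$. The channel noise is independent across blocks, so $H(\beta^{1:\tau}|\sigma)=\sum_iF_{A_i}(\sigma)$.

Define
$$\psi(z)=-\log Q\{z':(z'G)^{1:\tau}=(zG)^{1:\tau}\}.$$
Then $\mathbb E_Q\psi=\sum_iF_{A_i}(d)$, and $H(K^{1:\tau})\le\mathbb E\psi(Z)$ because cross-entropy is at least entropy. Flipping a bit of $z$ translates the set in braces by a unit vector, so it changes $\psi$ by at most $\Lambda$.

Marton's inequality [19] couples any $P_Z$ with the product law $Q$ at expected Hamming distance at most $\sqrt{N\,\mathbb D(P_Z\|Q)/2}$. Together with Lemma 3, this gives
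$$\sum_i\big(F_{A_i}(\sigma)-F_{A_i}(d)\big)\le\Lambda^{3/2}\sqrt\epsilon\,N+\log L.\tag{5}$$

Every term on the left is nonnegative by Lemma 2(a). The first half of the transformed longest block is a bijective image of $n_{\max}/2$ disjoint two-bit parities. Its term therefore equals
$$\frac{n_{\max}}2\big(\mathbb Eh(\sigma_1*\sigma_2)-h(d*d)\big),$$
where $\sigma_1,\sigma_2$ are independent states.

Mrs. Gerber's lemma [20] states that $u\mapsto h(q*h^{-1}(u))$ is convex, and strictly convex for $0<q<\frac12$. Since the state is nonconstant,
$$\mathbb Eh(\sigma_1*\sigma_2)\ge\mathbb Eh(\sigma_1*d)>h(d*d).$$
This proves (3).

**The shortest block.** Define $\varphi$ by $1-h(\frac{1-x}2)=\varphi(x^2)$, so that
$$\varphi(u)=\frac1{\ln2}\sum_{j\ge1}\frac{u^j}{2j(2j-1)}.\tag{6}$$
This function is increasing and strictly convex. Hence $\eta:=\mathbb E(1-2\sigma_1)^2<(1-2d)^2$. Fix a power of two $r$ such that
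$$p_1:=\eta^r<p_2:=(1-2d)^{2r}/3.$$

Assume $n_{\min}\ge r$. Let $\tau$ be the first step at which some block $i_0$ has had $n_{i_0}/r$ bits scheduled. Every block $i$ has then had at most $n_i/r$ bits scheduled.

Now $G_{n_i}=G_r\otimes G_{n_i/r}$, and the first column of $G_r$ is all ones. The scheduled bits of block $i$ are thus a linear function $A_i'$ of the modulo-two sum of its $r$ segments. Biases multiply under such sums. The summed channel noise has mean squared bias $\eta^r$, and the summed $\mathrm{Bern}(d)$ noise has bias $(1-2d)^r$. Lemma 2(b) gives
$$H(\beta^{1:\tau}|\sigma)\ge\sum_iF_{A_i'}(e_{p_1}).$$

For any two laws, Jensen's inequality gives $H(P')\le H_{1/2}(Q')+\mathbb D(P'\|Q')$. Apply this to the scheduled bits of each block of $K$. By subadditivity of entropy, data processing and Lemma 2(c),
$$H(K^{1:\tau})\le\sum_i\Big(F_{A_i'}(e_{p_2})+\mathbb D\big(P_{Z_i}\big\|\mathrm{Bern}(d)^{\otimes n_i}\big)\Big),$$
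where $Z_i$ is block $i$ of $Z$. The divergences sum to at most $\mathbb D(P_Z\|Q)$, because $Q$ is a product. Lemma 3 now yields
$$\sum_i\big(F_{A_i'}(e_{p_1})-F_{A_i'}(e_{p_2})\big)\le2\Lambda\epsilon N+\log L.$$
All terms are nonnegative. The map $A'_{i_0}$ is invertible, so its term is $(p_2-p_1)n_{i_0}/r$. This proves (4).

**The exponents.** Fix $0<\mu'<\mu$ and $\alpha\in(0,1)$. Infinitely many $n$ satisfy $\theta_n\ge n^{-1/\mu'}$. For such $n$, put $\epsilon=n^{-1/\mu'-2\alpha}$. If a scheme of accuracy $\epsilon$ had $n_{\max}\le n$, Lemma 4 would give
$$n^{-1/\mu'}\le\theta_{n_{\max}}\le n^{-1/\mu'-\alpha+o(1)},$$
which fails for large $n$. Therefore $n_{\max}>n$, while $\log L\le n^{o(1)}$.

By (3), $N=\Omega(n/\sqrt\epsilon)$. For equal blocks, (4) gives $N=\Omega(n/\epsilon)$. Letting $\mu'\to\mu$ and $\alpha\to0$ completes the proof of Theorem 2. ∎

### C. Other kernels

Inequality (5) holds at every step $\tau$ and for any block transforms. Let $j$ be the first index at which $\Gamma$ satisfies the polarizing condition. Its first $j$ outputs are equivalent to $j-1$ input bits and one parity of $u\ge2$ other input bits.

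Stop when a longest block has had $jn_{\max}/l$ bits scheduled. Its term in (5) is
$$\frac{n_{\max}}l\big(\mathbb Eh(\sigma_1*\dots*\sigma_u)-h(d*\dots*d)\big).$$
The bracket is positive, by replacing the states one at a time as above. With $L=1$ we obtain $N=\Omega(n_{\max}/\sqrt\epsilon)$. Appendix E shows that $n_{\max}=\Omega(h(\epsilon)^{-2})$, which proves the lower bound.

For achievability, fix $\rho<\frac12$ and use lengths $\nu$ of the form $l2^m$. Given the earlier segments, each of the $l$ segments produced by $\Gamma\otimes I$ sees independent uses of a fixed BMS channel. Random linear coding gives a code for this channel with gap $O(\nu^{-\rho})$ to capacity and error probability $e^{-\Omega(\nu^{1-2\rho})}$.

Let the first columns of $M_j$ be independent parity checks defining this code. Let $\mathcal B$ consist of their positions, and take $\mathcal E=\emptyset$. Given the correct past, each optimal bit decision errs no more often than the block decoder. Also, $V^{1:\nu}$ is uniform. With the hashing encoder of Section III-A, Properties 1–3 hold. Section III then gives $N=O(\epsilon^{-1/\rho-1/2})$, and letting $\rho\to\frac12$ proves Theorem 3. ∎

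## Appendix

### A. Proof of Lemma 1

Let $z_i$ be the Bhattacharyya parameter after $i$ random polarization steps. We use the standard relations [16], [21]
$$z^+=z^2,\qquad z\sqrt{2-z^2}\le z^-\le2z-z^2,\qquad z^2\le H\le z.$$
Put $\zeta=\min(z,1-z^2)$. At every node, one child has value at most $\zeta^2$ and the other at most $2\zeta$.

Let $a=\alpha/9$, and choose $\gamma\le\frac14$ with $2^a+\gamma^a\le2^{2a}$. With $p_i=\mathbb P\{\zeta_i>\gamma\}$,
$$\mathbb E\zeta_{i+1}^a\le2^{2a-1}\,\mathbb E\zeta_i^a+p_i.$$
A node with $\zeta>\gamma$ has a child with the same property: the minus child if $z\le\frac12$, and the plus child otherwise. Thus $p_i\le2^{m-i}p_m$ for $i\le m$. Iterating to $n=2^m$ gives
$$\mathbb E\zeta_m^a\le n^{2a}(1/n+2mp_m).$$

We have $\min(H,1-H)\le\zeta$, so Markov's inequality gives $\pi_n(n^{-6})\le n^{6a}\mathbb E\zeta_m^a$. We also have $p_m\le\pi_n(\gamma^2)$. The first claim follows with $\delta=\gamma^2$. If in addition $\gamma<\zeta_0$, then $p_m\ge1/n$, which gives the second claim. ∎

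### B. Proof of Lemma 2

Parts (a) and (b) are forms of known channel comparisons [22], [23]. Part (c) is an analogue, of order $\frac12$, of Samorodnitsky's noise inequalities [24].

We replace the noise distribution one coordinate at a time, conditioning on the states of the other coordinates. Let $c$ be the image under $A$ of the current unit vector. We may assume $c\ne0$. Partition the output space into pairs $\{y,y\oplus c\}$. The contribution of the other coordinates gives each pair a mass $m$ and a conditional law $(q,1-q)$. If the current bit is $\mathrm{Bern}(s)$, the output entropy is a constant plus $\sum m\,h(q*s)$.

(a) Mrs. Gerber's lemma gives $\mathbb Eh(q*\sigma)\ge h(q*d)$.

(b) By (6), $\varphi(uv)\le u\varphi(v)$ on $[0,1]^2$. Hence $\mathbb E[1-h(q*\sigma)]\le p(1-h(q))$, and the right side is the value for the state $e_p$.

(c) Put $f(x)=-\log\frac{1+\sqrt{1-x^2}}2$. A pair of mass $m$ and bias $x=1-2q$ contributes $\sqrt{2m}\,2^{-f(x)/2}$ to the sum of the square roots of the probabilities. Since
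$$2^{-x^2}\le1-\frac{x^2}2\le\frac{1+\sqrt{1-x^2}}2\le1-\frac{x^2}4,$$
we have $x^2/3\le f(x)\le x^2$. Thus $f((1-2s)x)\ge pf(x)$. By Hölder's inequality,
$$\sum\sqrt{2m}\,2^{-f((1-2s)x)/2}\le\Big(\sum\sqrt{2m}\,2^{-f(x)/2}\Big)^{p}\Big(\sum\sqrt{2m}\Big)^{1-p}.$$
So replacing the state $s$ by $e_p$ does not decrease the average of $H_{1/2}$ over the states. After all replacements, the output given the states is uniform on a subspace, and $H_{1/2}$ equals its entropy. ∎

### C. Proof of Lemma 3

The word $(SG)^{1:\tau}=K^{1:\tau}\oplus\widehat V^{1:\tau}$ is uniform. Given $(\sigma,R^{1:\tau})$, the word $\widehat V^{1:\tau}$ takes at most $L$ values. The source is independent of $(\sigma,\beta)$. Therefore
$$\tau-H(K^{1:\tau})\le I(S;\widehat V^{1:\tau})\le I(S;R^{1:\tau}|\sigma)+\log L\le\tau-H(\beta^{1:\tau}|\sigma)+\log L.$$
At $\tau=N$ the term $\log L$ can be dropped, since $\widehat V$ is a function of $(\sigma,R)$. This gives $H(Z)\ge Nh(d)$. Accuracy implies that the expected weight of $Z$ is at most $N(d+2\epsilon)$. Hence
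$$\mathbb D(P_Z\|Q)=Nh(d)-H(Z)+\Lambda\big(\mathbb E\,\mathrm{wt}(Z)-Nd\big)\le2\Lambda\epsilon N.\qquad∎$$

### D. Proof of Lemma 4

**A measure of fluctuation.** For a real random variable $\xi$, put $\Phi(\xi)=\mathbb E|\xi-\xi'|$, where $\xi'$ is an independent copy. This functional is subadditive. For independent $\xi_i$, Jensen's inequality and Khintchine's inequality, applied to the symmetric variables $\xi_i-\xi_i'$, give
$$\Phi\Big(\sum_i\xi_i\Big)\ge\max_i\Phi(\xi_i),\qquad \Phi\Big(\sum_i\xi_i\Big)^2\ge\frac13\sum_i\Phi(\xi_i)^2.\tag{7}$$

Let $b_\tau=-\log P(\beta^\tau|\beta^{1:\tau-1},\sigma)$ and $b_J=\sum_{\tau\in J}b_\tau$. Variables from different blocks are independent. The mean $H=\mathbb Eb_\tau$ is the polar entropy of the corresponding index in its block.

Let $q$ be the smaller of the two conditional probabilities of $\beta^\tau$. Since $h(q)\le2\sqrt q$, we have $\mathbb P\{b_\tau\ge1\}\ge\mathbb Eq\ge H^2/4$. It follows that
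$$\Phi(b_\tau)\ge\mathbb E|b_\tau-H|=2\,\mathbb E(b_\tau-H)^+\ge(1-H)H^2/2.\tag{8}$$

**Fluctuations reduce the rate.** The expected weight of $S\oplus X$ is at most $N(d+2\epsilon)$. By concavity of $h$,
$$H(V)=H(X)\ge N-H(S\oplus X)\ge N\big(1-h(d)-2\Lambda\epsilon\big).\tag{9}$$

Let $J$ be an interval of the schedule. Let $\mathcal F$ consist of $\sigma$ and the bits of $V$ and $\beta$ before $J$. Define
$$a_J=-\log P(V[J]\,|\,\mathcal F),\qquad c_J=-\log P(R[J]\,|\,\mathcal F).$$
Since $V$ is independent of $(\beta,\sigma)$, the variable $a_J$ is a function of $V$ and is independent of $b_J$. Moreover,
$$a_J+b_J-c_J=-\log P(V[J]\,|\,R[J],\mathcal F)\ge0.$$
The pair $(R[J],\mathcal F)$ determines the list at the end of $J$. By Fano's inequality for lists, the mean of the last expression is at most $1+\log L+\epsilon|J|$.

Next, any $\xi$ with $\mathbb E2^\xi\le1$ satisfies
$$\mathbb E|\xi|=2\,\mathbb E\xi^+-\mathbb E\xi\le2-\mathbb E\xi.\tag{10}$$
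This applies to $\xi=c_J-|J|$. With $\lambda=4+2\log L$, the triangle inequality gives
$$\tfrac12\Phi(b_J)\le\mathbb E\big|a_J+b_J-|J|\big|\le|J|-\mathbb Ea_J-\mathbb Eb_J+\lambda+2\epsilon|J|.$$
Over any partition of $[1,N]$ into intervals, $\sum\mathbb Ea_J=H(V)$ and $\sum\mathbb Eb_J=Nh(d)$. By (9),
$$\sum_J\big(\tfrac12\Phi(b_J)-\lambda\big)\le(2\Lambda+2)\epsilon N.\tag{11}$$

Put $\kappa=8\lambda$. Call an interval *loud* if $\Phi(b_J)\ge\kappa$, and *quiet* if it has no loud subinterval. Any $u\ge1$ disjoint loud intervals can be completed to a partition with at most $u+1$ further intervals. The left side of (11) is then at least $(2u-1)\lambda$, so $u=O(\epsilon N)$.

Singletons are quiet, since $\Phi(b_\tau)\le2$. Partition $[1,N]$ into as few quiet intervals as possible. The union of two neighbours contains a loud interval, so there are $O(\epsilon N+1)$ intervals.

Finally, $\epsilon N\ge\frac12$. Otherwise success would require the source to be exactly balanced, which has probability at most $\frac12$. The partition therefore has $O(\epsilon N)$ intervals.

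**Unpolarized indices force fluctuations.** Take $\delta$ satisfying both claims of Lemma 1. In particular, $\delta\le h(d)\le1-\delta$. Put $\phi=\delta^3/2$, and let $w$ be the least power of two with $w\ge27\kappa^2/\phi^2$. We define disjoint index sets called *cells*.

- A block shorter than $w$ is one cell. The sum of its $b_\tau$ is a sum of independent copies of the single-letter variable $-\log P(B|\sigma)$. By (7) and (8), it has $\Phi\ge\phi$.
- A block of length $n_i\ge w$ is divided into runs of $w$ consecutive indices. Run $s$ is a cell if the entropy $H_s$ at length $n_i/w$ lies in $[\delta,1-\delta]$. Since $G_{n_i}=G_{n_i/w}\otimes G_w$, this run is a bijective image of the $s$-th outputs of $w$ independent shorter transforms. Its sum of $b_\tau$ is therefore a sum of $w$ independent terms to which (8) applies. It has $\Phi\ge\phi\sqrt{w/3}\ge3\kappa$.

There are at least $(N/w)\min_{n\le n_{\max}}\pi_n(\delta)$ cells.

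A *piece* is the intersection of a block with an interval of the quiet partition. We claim that every cell contains a whole piece $J$ with $\Phi(b_J)\ge\phi/w$.

For a short block, this follows from subadditivity. Any other cell is cut by the partition into at most $w$ parts. Each part is the intersection of its block with a subinterval of a quiet interval, so it has $\Phi<\kappa$ by (7). All parts except the first and last are whole pieces. By subadditivity, their values of $\Phi$ sum to at least $3\kappa-2\kappa\ge\phi$. This proves the claim.

The pieces within one quiet interval belong to different blocks. By (7), at most $3\kappa^2w^2/\phi^2\le w^3$ of them have $\Phi\ge\phi/w$. There are thus $O(w^3\epsilon N)$ cells, and some $n\le n_{\max}$ has $\pi_n(\delta)=O(w^4\epsilon)$. Lemma 1 gives
$$\theta_{n_{\max}}\le\theta_n\le\pi_n(n^{-6})+n^{-6}=O(n^\alpha w^4\epsilon).$$
Since $w=O((1+\log L)^2)$, the lemma follows. ∎

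### E. The longest block in Theorem 3

The definitions of $b_\tau$ and $\mathcal F$, and the bounds (7)–(10), apply to any invertible block transforms. Let $L=1$, $H_\tau=\mathbb Eb_\tau$ and $x_\tau=H(V^\tau|V^{1:\tau-1})$. Take $J=\{\tau\}$.

Given $\mathcal F$, the bits $V^\tau$ and $\beta^\tau$ are independent. Their conditional parameters $p$ and $q$ are themselves independent random variables. Convexity in Mrs. Gerber's lemma gives $h(p)+h(q)-h(p*q)\ge h(p)h(q)$. With Fano's inequality,
$$x_\tau H_\tau\le H(V^\tau|R^\tau,\mathcal F)\le h(\epsilon).$$
Put $m_\tau=\min(H_\tau,1-H_\tau)$. Since $x_\tau(1-2H_\tau)\le(1-2H_\tau)^+$, we get $x_\tau\le1-H_\tau-m_\tau+2h(\epsilon)$. Summing and using (9),
$$\sum_\tau m_\tau=O(Nh(\epsilon)).\tag{12}$$

Within block $i$, let $\xi_0$ be the sum of $b_\tau$ over the indices with $H_\tau\le\frac12$. Let $\xi_1$ be the sum of $b_\tau-1$ over the other indices. Then $\xi_0\ge0$, and successive conditioning gives $\mathbb E2^{\xi_1}\le1$. By (10),
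$$\Phi(\xi_0+\xi_1)\le4+2\sum_{\tau\in\text{block }i}m_\tau.$$
Up to a constant, $\xi_0+\xi_1$ is a sum of $n_i$ independent copies of $-\log P(B|\sigma)$. By (7) and (8), the left side is $\Omega(\sqrt{n_i})$.

Hence the block contributes $\Omega(\sqrt{n_i})$ to (12) when $n_i$ is large. The same holds for the finitely many transforms of bounded length, because the first output is a nonempty parity and has entropy strictly between $0$ and $1$. Therefore
$$\frac N{\sqrt{n_{\max}}}\le\sum_i\sqrt{n_i}=O(Nh(\epsilon)),$$
and $n_{\max}=\Omega(h(\epsilon)^{-2})$. ∎
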